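\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fair}{\mathit{Fair}}
\newcommand{\Avg}{\mathit{Avg}}
\newcommand{\Sh}{\mathit{Sh}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{When Is the Worst Case Typical?\\
Average-Case Fairness in Induced Subgraph Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The marginalist worst-case fairness of a game is the largest R\'enyi divergence
of a core allocation from the Shapley value. We study the divergence of a
uniformly random core allocation, integer or fractional, in induced subgraph
games on connected graphs with positive integer weights.

We express the exact law of each payoff through a random forest, and prove that
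no two payoffs are positively correlated. We then bound the average divergence
sharply, for every R\'enyi order. For fractional allocations and order one it
lies between $0.0617\ldots$ and $0.2786\ldots$ bits, while the worst case always
exceeds the second constant. On unweighted graphs whose average degree tends to
infinity, the divergence of a random allocation of either kind converges in
probability to that constant. Finally, for fractional allocations, the gap
between the worst and the average case tends to zero if and only if the fraction
of the weight in a maximum cut tends to one half.
\end{abstract}

\section{Introduction}

The core of a cooperative game usually contains many allocations, and
coalitional rationality gives no reason to prefer one of them. Bonchi\c{s} and
Istrate \cite{BI12} therefore proposed to judge a game by its least fair core
allocation, in analogy with the price of anarchy. They measure unfairness by the
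R\'enyi divergence from a baseline such as the Shapley value. Their main examples
are the induced subgraph games of Deng and Papadimitriou \cite{DP94}, where the
measure is tied to minimum entropy orientations \cite{CFJ08}; see also
\cite{BI14}.

A worst-case measure may describe most of the core, or only a remote corner of
it. The running example of \cite{BI12} has 57 integer core allocations, and
exactly one of them attains the worst case for the Shapley baseline and order
one. \emph{How unfair are the others? For which games is the worst case
typical?}

The uniform distribution on the core has been used to define a solution concept,
its mean \cite{GS07}. In an induced subgraph game that mean is just the Shapley
value, so our questions concern the fluctuations around it. The size of the core
is also known: its integer points are equinumerous with the forests of the graph,
and its volume counts spanning trees \cite{Sta80,KW81,Pos09}. The closest
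computation of a moment that we know is due to de Jong and Shokrieh \cite{dJS18}.
They use random spanning trees to evaluate one quadratic moment of a different
polytope, the Voronoi cell of the lattice of flows. We know of no earlier
description, for general graphs, of the individual payoffs or of their
correlations.

In this paper we give such a description and use it to answer both questions for
induced subgraph games with positive weights, with the Shapley value as baseline.
The answers are governed by one distribution, in which a player's payoff is
uniform between zero and twice her Shapley value. The average fractional
allocation is never more unfair than this distribution, and the worst allocation
always is. The distribution describes almost all allocations as soon as the
heaviest edges of the players carry a negligible part of the total weight. It
describes the worst allocation exactly when there is no cut with substantially
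more than half of the weight.

Section~2 collects the notions we need, and Section~3 defines average-case
fairness. In Section~4 we determine the law of one payoff and the covariance of
two. Section~5 derives the bounds on fairness and compares the typical case with
the worst one. Two auxiliary proofs are deferred to the Appendix.

\section{Preliminaries}

Throughout, $G=(V,E)$ is a connected loopless graph on $V=\{1,\dots,n\}$,
$n\ge2$, with positive integer edge weights $w_{ij}$. We set $w_{ij}=0$ for
non-edges and write
\[
w(i,C)=\sum_{j\in C}w_{ij},\qquad d_i=w(i,V),\qquad
W=\sum_{ij\in E}w_{ij},\qquad \pi_i=\frac{d_i}{2W}.
\]
For a vector $x$ we abbreviate $\sum_{i\in S}x_i$ to $x(S)$.

\begin{definition}
In the \emph{induced subgraph (IS) game} $\Gamma=(G,w)$, the value $v(S)$ of a
coalition is the total weight of the edges inside $S$. A \emph{fractional cover}
is a point of the core, that is, a vector $x$ with $x(V)=W$ and $x(S)\ge v(S)$
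for all $S$. A \emph{cover} is an integer point of the core.
\end{definition}

By the max-flow min-cut theorem, $x$ is in the core exactly when it arises by
splitting the weight of each edge between its two endpoints. If $x$ is integral,
the split can be chosen integral. This holds for disconnected graphs too, and we
speak of their covers in the same sense. The Shapley value is $\Sh_i=d_i/2$
\cite{DP94}, so $\pi$ is its normalization. Both the core and the set of covers
are symmetric about $\Sh$.

A \emph{forest} of $G$ is an acyclic subgraph with vertex set $V$. Its weight
$w(F)$ is the product of its edge weights. The \emph{random forest} $F$ and the
\emph{random spanning tree} $T$ are drawn with probability proportional to
weight. We write $F-S$ for the result of deleting the vertices in $S$.

We compare bounded random variables in the \emph{convex order}: $A\preceq B$ if
$\E\psi(A)\le\E\psi(B)$ for all continuous convex $\psi$. This order is preserved
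by mixtures and by adding an independent variable. Moreover, $A\preceq B$ if and
only if $\E A=\E B$ and $\Lambda_A\le\Lambda_B$, where
\[
\Lambda_A(p)=\int_{1-p}^1\bigl(Q_A(u)-\E A\bigr)\,du
\]
and $Q_A$ is the quantile function \cite[Section 3.A]{SS07}.

\begin{definition}
A variable $A$ is \emph{$\ell$-spread} if it dominates, in the convex order, the
uniform variable on the interval of length $\ell$ centered at $\E A$.
Equivalently, $\Lambda_A(p)\ge \ell p(1-p)/2$ for all $p\in[0,1]$.
\end{definition}

\begin{lemma}\label{spread}
Let $A$ be $\ell$-spread and let $U$ be independent of $A$ and uniform on
$\{0,\dots,a\}$. Then $U+A$ is $\bigl(a+\frac{\ell}{a+1}\bigr)$-spread.
\end{lemma}

The proof is given in the Appendix.

\section{The average-case fairness of an IS game}

Fix $\lambda>0$. For a core allocation $x$ let $r_i=x_i/\Sh_i\in[0,2]$. After
normalizing both vectors, the R\'enyi divergence of $x$ from the Shapley value is
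\[
D_\lambda(x\|\Sh)=\frac1{\lambda-1}\log_2\sum_i\pi_ir_i^\lambda,
\qquad D_1(x\|\Sh)=\sum_i\pi_ir_i\log_2r_i .
\]
Its maximum over all covers is the \emph{marginalist worst-case fairness} of
\cite{BI12}. We denote it by $\Fair_\lambda(\Gamma)$.

\begin{definition}
Let $X$ be a uniformly random cover, and let $I$ be an independent player with
law $\pi$. The \emph{relative payoff} is $R=X_I/\Sh_I$. The \emph{average-case
fairness} of $\Gamma$ is
\[
\Avg_\lambda(\Gamma)=\frac1{\lambda-1}\log_2\E R^\lambda,
\qquad \Avg_1(\Gamma)=\E[R\log_2R].
\]
For a uniformly random fractional cover $X^*$ we define $R^*$ and
$\Avg^*_\lambda(\Gamma)$ in the same way.
\end{definition}

Thus $\Avg_1$ is the expectation of $D_1(X\|\Sh)$. For other orders the
expectation is taken inside the logarithm.

Let $Y_\theta$ be uniform on $[1-\theta,1+\theta]$. Putting $Y_\theta$ in place
of $R$ in the definition gives the constants
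\[
\kappa_\lambda(\theta)=\frac1{\lambda-1}\log_2
\frac{(1+\theta)^{\lambda+1}-(1-\theta)^{\lambda+1}}{2\theta(\lambda+1)},
\]
extended to $\lambda=1$ by continuity. In particular
\[
\kappa_1(1/2)=0.0617\ldots,\qquad \kappa_1(1)=1-\tfrac12\log_2e=0.2786\ldots
\]

\begin{example}\label{ex}
{\em The running example of \cite{BI12} is a triangle with $w_{AB}=2$,
$w_{AC}=4$ and $w_{BC}=6$. Among its 57 covers, the numbers that pay
$0,1,\dots,6$ to player $A$ are
\[
(7,8,9,9,9,8,7)=(1,2,3,3,3,2,1)+6\cdot(1,1,1,1,1,1,1).
\]
The first summand is the count obtained by splitting the two edges at $A$
independently. The second treats them as a single edge, and its multiplicity is
$w_{BC}$. Theorem~\ref{law} explains this pattern. Here $\Avg_1\approx0.311$,
whereas $\Fair_1\approx0.805$.}
\end{example}

\subsection{Further comments}\label{comments}

\paragraph{Scaling.} Multiply all weights by an integer $t$, draw a uniform
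cover, and divide it by $t$. Since the core has dimension $n-1$, the result
converges in law to $X^*$ as $t\to\infty$. At the same time the random forest
converges in law to $T$. We will obtain most statements about $X^*$ from those
about $X$ in this way.

\paragraph{Removing the logarithm.} Let $\phi(r)=(r^\lambda-r)/(\lambda-1)$, with
$\phi(r)=r\ln r$ for $\lambda=1$. This function is continuous on $[0,2]$, and
$\phi''(r)=\lambda r^{\lambda-2}>0$. Put
\[
\Phi(x)=\sum_i\pi_i\phi(r_i).
\]
Then $D_\lambda(x\|\Sh)$ is an increasing function of $\Phi(x)$. The same
function maps $\E\phi(R)=\E\Phi(X)$ to $\Avg_\lambda$, and $\E\phi(Y_\theta)$ to
$\kappa_\lambda(\theta)$. The $\lambda$-th moment of a variable with mean one and
values in $[0,2]$ lies between $1$ and $2^{\lambda-1}$. Hence, on the relevant
range, the derivative of this function lies between two positive constants that
depend only on $\lambda$. It therefore suffices to prove our estimates for
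$\Phi$.

The same moment bound gives $\Fair_\lambda\le1$. Bipartite graphs attain
equality, by paying everything to one side. Also, $\Phi$ is convex and the core
has integer vertices, so allowing fractional covers does not change
$\Fair_\lambda$.

\section{Results on random covers}

\subsection{Main results}

A player in a random cover behaves as if her edges were merged into a few
bundles, each of which is split uniformly and independently. The bundles are read
off a random forest.

\begin{theorem}\label{law}
Let $i$ be a player of an IS game. Then $X_i$ has the law of $\sum_C U_C$, where
$C$ ranges over the components of $F-i$ and, given $F$, the $U_C$ are independent
and uniform on $\{0,\dots,w(i,C)\}$. The same holds for $X_i^*$, with $T$ in
place of $F$ and with $U_C$ uniform on $[0,w(i,C)]$.
\end{theorem}

\begin{theorem}\label{cov}
Distinct players $i,j$ of an IS game satisfy $\Cov(X_i,X_j)\le0$ and
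$\Cov(X_i^*,X_j^*)\le0$. The first covariance is zero if and only if $i$ can be
disconnected from $j$ by deleting at most two other vertices.
\end{theorem}

Convexity of the game alone does not imply the first inequality. The bases of a
matroid are the integer core points of a convex game, and Seymour and Welsh
\cite{SW75} found a matroid in which two elements are positively correlated in a
uniform basis.

Together with a concentration theorem of Klartag \cite{Kla23}, Theorem~\ref{cov}
shows that the average describes almost all fractional covers whenever no player
is dominant. The proof is in the Appendix.

\begin{corollary}\label{lln}
Fix $\lambda>0$. Along any sequence of IS games with $\max_i\pi_i\to0$, the
difference $D_\lambda(X^*\|\Sh)-\Avg^*_\lambda(\Gamma)$ tends to $0$ in
probability.
\end{corollary}

\subsection{Proof of Theorem~\ref{law}}

Let $S\subseteq V$ and let $F_0$ be a forest of $G-S$. We define a weighted graph
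$G/F_0$ whose vertices are the players of $S$ and the components of $F_0$. It
keeps the edges inside $S$, and joins $i\in S$ to a component $C$ with weight
$w(i,C)$. It has no edges between components. For a graph $H$ containing $S$ and
for $u\in\mathbb Z^S$, let $N_H(u)$ be the number of covers of $H$ whose
restriction to $S$ is $u$.

The next lemma refines the classical deletion--contraction count of covers, which
is the case $S=\emptyset$.

\begin{lemma}\label{contract}
We have $N_G(u)=\sum_{F_0}w(F_0)N_{G/F_0}(u)$, where the sum is over the forests
of $G-S$. Consequently $(X_i)_{i\in S}$ can be sampled as follows: draw $F$, put
$F_0=F-S$, and restrict a uniform cover of $G/F_0$ to $S$.
\end{lemma}

\begin{proof}
Replace each edge by $w_{ij}$ parallel unit edges. Each forest $F_0$ then
corresponds to $w(F_0)$ forests of the multigraph. We prove the identity for all
loopless multigraphs $H$, by induction on the number of edges with both ends
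outside $S$. If there are none, it is trivial.

Let $e$ be such an edge, with ends $k,l$, and let $\mathbf e_k,\mathbf e_l$ be
the corresponding unit vectors. The covers of $H$ are obtained from those of
$H-e$ by adding $\mathbf e_k$ or $\mathbf e_l$. The covers of $H-e$ are the
integer points of a convex set, so on each line with direction
$\mathbf e_k-\mathbf e_l$ they are consecutive. Up to translation by
$\mathbf e_l$, passing to $H$ therefore adds exactly one point to each line that
contains a cover.

Replacing $x_k,x_l$ by their sum identifies these lines with the covers of $H/e$.
Here we delete the loops created by the contraction, which only shifts the merged
coordinate. The coordinates in $S$ are constant along each line, and so
\[
N_H(u)=N_{H-e}(u)+N_{H/e}(u).
\]
The sum over forests obeys the same recursion, according to whether $e\in F_0$.
This proves the identity.

By the case $S=\emptyset$, the number of covers of any weighted graph is the
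total weight of its forests. Hence $w(F_0)$ times the number of covers of $G/F_0$
is the total weight of the forests $F$ of $G$ with $F-S=F_0$. This gives the
second statement.
\end{proof}

Now take $S=\{i\}$. Then $G/F_0$ is a star, possibly with isolated vertices, and
different splits of its edges give different covers. A uniform cover thus splits
these edges uniformly and independently. This proves Theorem~\ref{law} for $X$,
and scaling gives the statement for $X^*$. \qed

\subsection{Proof of Theorem~\ref{cov}}

Apply Lemma~\ref{contract} with $S=\{i,j\}$. If $Z$ is the number of covers of
$G$, then
\[
\Cov(X_i,X_j)=\frac1Z\sum_{F_0}w(F_0)M(F_0),\qquad
M(F_0)=\sum_x(x_i-\Sh_i)(x_j-\Sh_j),
\]
where $x$ runs over the covers of $G/F_0$. We compute each $M(F_0)$ exactly. Let
$C_1,\dots,C_s$ be the components of $F_0$, and put $a_k=w(i,C_k)$ and
$b_k=w(j,C_k)$.

Fix the payoff $y_k\in\{0,\dots,a_k+b_k\}$ of each $C_k$. The pair of amounts
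that $i$ and $j$ take from the two edges at $C_k$ then ranges over an
antidiagonal of the box $\{0,\dots,a_k\}\times\{0,\dots,b_k\}$. Let this
antidiagonal have $\ell_k+1$ points and midpoint
$(a_k/2+\alpha_k,\ b_k/2+\beta_k)$. Put
\[
\ell_0=w_{ij},\qquad \ell=\sum_{k\ge0}\ell_k,\qquad
\alpha=\sum_{k\ge1}\alpha_k,\qquad \beta=\sum_{k\ge1}\beta_k .
\]
There are $\ell+1$ covers with the given $y$. They satisfy
$(x_i-\Sh_i,x_j-\Sh_j)=(\alpha+t,\beta-t)$ for $t=-\ell/2,\dots,\ell/2$, in unit
steps. Their contribution to $M(F_0)$ is
\begin{equation}\label{fibre}
(\ell+1)\alpha\beta-\frac12\binom{\ell+2}{3}.
\end{equation}

Let $\langle\cdot\rangle$ denote the average over independent uniform $y_k$, and
let $m_k=\langle\ell_k\rangle$. Then $m_0=w_{ij}$, and counting the points of the
box gives $m_k=a_kb_k/(a_k+b_k+1)$ for $k\ge1$. We claim that for $k\ge1$
\begin{equation}\label{two}
\langle(\ell_k+1)\alpha_k\beta_k\rangle
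=\frac12\Bigl\langle\binom{\ell_k+2}3\Bigr\rangle,
\qquad
\langle\alpha_k\beta_k\rangle
=\frac12\Bigl\langle\binom{\ell_k+1}2\Bigr\rangle .
\end{equation}
For the first identity, note that $(p-a_k/2)(q-b_k/2)$ sums to zero over the
points $(p,q)$ of the box, and evaluate this sum on each antidiagonal as in
\eqref{fibre}.

For the second, suppose by symmetry that $a_k\ge b_k$. There are $a_k-b_k+1$
antidiagonals with $\ell_k=b_k$ and $\beta_k=0$. For each value $0\le\ell_k<b_k$
there are two more, on which
$\alpha_k\beta_k=(a_k-\ell_k)(b_k-\ell_k)/4$. After multiplication by
$a_k+b_k+1$, both sides therefore equal
$\frac12\sum_{u=1}^{b_k}u(u+a_k-b_k)$.

For $k\ge0$ define
\[
B_k=\Bigl\langle\binom{\ell_k+2}3\Bigr\rangle
+\Bigl\langle\binom{\ell_k+1}2\Bigr\rangle\sum_{l\ge0,\ l\ne k}m_l .
\]
The reflection $y_k\mapsto a_k+b_k-y_k$ preserves $\ell_k$ and changes the signs
of $\alpha_k$ and $\beta_k$. So $\langle(\ell+1)\alpha_k\beta_l\rangle=0$ for
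$k\ne l$, and \eqref{two} gives
\[
\langle(\ell+1)\alpha\beta\rangle=\frac12\sum_{k\ge1}B_k .
\]
On the other hand, comparing coefficients of $z^3$ in
$(1-z)^{-\ell}=\prod_k(1-z)^{-\ell_k}$ gives
\[
\Bigl\langle\binom{\ell+2}3\Bigr\rangle=\sum_{k\ge0}B_k+e_3(m_0,\dots,m_s),
\]
where $e_3$ is the third elementary symmetric polynomial. All the $B_k$ with
$k\ge1$ cancel in the average of \eqref{fibre}, and we obtain
\[
\frac{-2M(F_0)}{\prod_{k\ge1}(a_k+b_k+1)}=
\binom{w_{ij}+2}3+\binom{w_{ij}+1}2\sum_{k\ge1}m_k+e_3(m_0,\dots,m_s).
\]

The right-hand side is nonnegative. This proves the inequality for $X$ and, by
scaling, for $X^*$. The right-hand side vanishes for every $F_0$ exactly when
$w_{ij}=0$ and no forest of $G-\{i,j\}$ has three components adjacent to both $i$
and $j$. For nonadjacent $i,j$, such a forest exists if and only if there are
three internally disjoint paths from $i$ to $j$. Menger's theorem completes the
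proof. \qed

\section{Typical versus worst-case fairness}

Two parameters of the graph enter our bounds. Both are invariant under scaling of
the weights:
\[
\eps=\frac1{2W}\sum_i\max_jw_{ij},\qquad
\sigma=\frac{\mathrm{MaxCut}(G,w)}{W}-\frac12 .
\]
For unit weights, $1/\eps$ is the average degree. In general
\begin{equation}\label{epsfacts}
\frac n{2W}\le\eps\le1,\qquad \max_i\pi_i\le\eps ,
\end{equation}
the last inequality because $d_i=\sum_kw_{ik}\le\sum_k\max_lw_{kl}$.

\begin{theorem}\label{bounds}
Given an IS game, let $\theta=\max\{\frac12,1-2\sqrt\eps\}$. Then
$Y_\theta\preceq R$ and $Y_\theta\preceq R^*\preceq Y_1$. In particular, for
every $\lambda>0$,
\[
\kappa_\lambda(1/2)\le\Avg_\lambda(\Gamma),\qquad
\kappa_\lambda(1/2)\le\Avg^*_\lambda(\Gamma)\le\kappa_\lambda(1),
\]
and none of these three constants can be improved. For integer covers,
$\Avg_\lambda(\Gamma)\le\kappa_\lambda(1)+o(1)$ as $n/W\to0$.
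\end{theorem}

Example~\ref{ex} shows that the error term in the last bound cannot be dropped.

\begin{theorem}\label{universal}
Along any sequence of IS games with $\eps\to0$, and for every continuous function
$\psi$ on $[0,2]$,
\[
\sum_i\pi_i\,\psi(X_i/\Sh_i)\longrightarrow\E\psi(Y_1)
\quad\text{in probability.}
\]
In particular $D_\lambda(X\|\Sh)\to\kappa_\lambda(1)$ in probability, for every
$\lambda>0$. The same statements hold for $X^*$.
\end{theorem}

For unweighted regular graphs, Alon's estimate of the number of spanning trees
\cite{Alo90} already points to this limit: it says that the volume of the core is
$e^{-o(n)}\prod_id_i$ as the degree grows. Theorem~\ref{universal} needs no
regularity, and no assumption on the minimum degree.

\begin{theorem}\label{cut}
For every $\lambda>0$ there are constants $c,C>0$ such that every IS game
satisfies $\Fair_\lambda(\Gamma)\ge\kappa_\lambda(1)+c\sigma$ and
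\[
c\,\sigma\ \le\ \Fair_\lambda(\Gamma)-\Avg^*_\lambda(\Gamma)\ \le\
C\,\sigma^{\min\{\lambda,1/4\}} .
\]
With $\Avg_\lambda$ in place of $\Avg^*_\lambda$, the upper bound still holds,
and the lower bound holds up to an error that tends to $0$ with $n/W$.
\end{theorem}

Note that $\sigma>0$ for every graph with an edge. The theorem immediately gives
the following characterization.

\begin{corollary}
Fix $\lambda>0$. Along any sequence of IS games,
$\Fair_\lambda-\Avg^*_\lambda\to0$ if and only if $\sigma\to0$. If $n/W\to0$, the
same equivalence holds for $\Avg_\lambda$.
\end{corollary}

For instance, on large complete graphs and on large balanced complete bipartite
graphs, almost all covers have divergence close to $0.279$ bits when $\lambda=1$.
The worst case is close to $0.279$ bits in the first family and equals one bit in
the second.

\subsection{A lemma on rooted forests}

Root every tree of the random forest $F$ at its smallest vertex. Let $\gamma_j$
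be the set of vertices on the path from $j$ to its root, both ends included. Let
$(J,K)$ be an ordered pair, independent of $F$, that equals $(j,k)$ with
probability $w_{jk}/(2W)$. Define
\[
\delta=\Pr[J\text{ and }K\text{ lie in different trees}],\qquad
\rho=\Pr[K\in\gamma_J].
\]
For spanning trees, $\rho$ is the looping rate of loop-erased random walk. The
bijection used below, and the resulting identity for the mean length of a loop,
are known in that setting; see Kassel and Wilson \cite[Sections 3--5]{KW16}. We
apply them inside each tree of a forest.

\begin{lemma}\label{forest}
Write $|F|$ for the number of edges of $F$. Then:
\begin{enumerate}
\item $\delta=\E|F|/W\le2\eps$ and $2\rho+\delta\le1$;
\item $\rho\le\sqrt{2\eps}$;
\item $\E\max_k\pi(\gamma_k)\le\sqrt{2\delta+4\rho}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Adding the edge $jk$ is a bijection from the forests that separate $j$ from
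$k$ onto those that contain $jk$. Hence
$w_{jk}\Pr[j,k\text{ separated}]=\Pr[jk\in F]$. Summing over the edges gives
$\delta W=\E|F|\le n$, and \eqref{epsfacts} applies. The events $K\in\gamma_J$
and $J\in\gamma_K$ are disjoint and equally likely, and each places $J$ and $K$
in one tree. So $2\rho\le1-\delta$.

2. We define a map $(F,j,k)\mapsto(F',k,k')$ on triples with $jk\in E$. If $j$
and $k$ lie in different trees, let $F'=F$ and $k'=j$. Otherwise let $k'$ follow
$k$ on the path in $F$ from $k$ to $j$, and let $F'=F-kk'+jk$.

In the second case, this path and the marked edge $(j,k)$ form a directed cycle,
of length two if $jk\in F$. The map advances the mark by one step along this
cycle. The map is therefore a bijection. It preserves $w(F)w_{jk}$, and hence the
law of $(F,J,K)$. It also preserves the vertex sets of the trees, and the event
that the two marked vertices share a tree.

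Write $\gamma'$ for paths in $F'$, and suppose that $j$ and $k$ share a tree. If
$k\notin\gamma_j$, then $\gamma'_k=\gamma_j\cup\{k\}$. If $k\in\gamma_j$, then
$\gamma'_k=\gamma_k$. By invariance, $|\gamma'_K|-|\gamma_J|$ has mean zero on
the event that $J$ and $K$ share a tree. Thus
\begin{equation}\label{loop}
\E\bigl[\mathrm{dist}_F(J,K)\,\mathbf 1_{K\in\gamma_J}\bigr]=1-\delta-\rho\le1 .
\end{equation}

Fix $F$ and $j$. Let $p_t=w_{jk}/d_j$, where $k$ is the vertex of $\gamma_j$ at
distance $t\ge1$ from $j$. Each $p_t$ is at most $\eps_j=\max_kw_{jk}/d_j$. So
$u_j=\sum_tp_t$ satisfies
\[
u_j^2\le2\sum_tp_t\sum_{s\le t}p_s\le2\eps_j\sum_tt\,p_t .
\]
By \eqref{loop}, $\sum_j\pi_j\,\E u_j^2/(2\eps_j)\le1$. Since
$\sum_j\pi_j\eps_j=\eps$, the Cauchy--Schwarz inequality gives
$\rho=\sum_j\pi_j\E u_j\le\sqrt{2\eps}$.

3. Given $(F,J,K)$, choose $L=l$ with probability $w_{Kl}/d_K$. Then $J$ and $L$
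are independent and identically distributed given $(F,K)$. Of any two vertices on
a path $\gamma=\gamma_k$, one lies on the path of the other to the root. Hence
\[
\pi(\gamma)^2=\Bigl(\sum_m\pi_m\frac{w(m,\gamma)}{d_m}\Bigr)^2
\le\Pr[J,L\in\gamma\mid F]\le2\Pr[L\in\gamma_J\mid F].
\]
If $L\in\gamma_J$, then $J$ and $K$ lie in different trees, or $K\in\gamma_J$, or
$L\in\gamma'_K$. The triple $(F',K,L)$ has the law of $(F,J,K)$, so
$\Pr[L\in\gamma_J]\le\delta+2\rho$. Take the maximum over $k$ in the display,
then expectations, and apply Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{bounds}}

\paragraph{Upper bounds.} Let $\hat X_i$ be uniform on $\{0,\dots,d_i\}$. Given
$F$, the sum in Theorem~\ref{law} is a convolution of discrete uniform laws, so
it is symmetric and unimodal on $\{0,\dots,d_i\}$. Its law is therefore a mixture
of uniform laws on sets $\{a,\dots,d_i-a\}$. Each of these is dominated by
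$\hat X_i$, and thus $X_i\preceq\hat X_i$.

For every continuous $\psi$ on $[0,2]$ we have, uniformly over all games,
\begin{equation}\label{riemann}
\sum_i\pi_i\bigl|\E\psi(\hat X_i/\Sh_i)-\E\psi(Y_1)\bigr|\to0
\quad\text{as }n/W\to0 .
\end{equation}
Indeed, the $i$-th difference is the error of a Riemann sum with $d_i+1$ points,
and the players with $d_i\le\sqrt{W/n}$ have $\pi$-mass at most $\sqrt{n/W}$.
This gives the upper bound for $\Avg_\lambda$. By scaling it also gives
$R^*\preceq Y_1$.

\paragraph{Lower bounds.} Fix $i$ and condition on $F-i$. List the components of
$F-i$ that contain a vertex smaller than $i$ as $C_1,C_2,\dots$, in increasing
order of their smallest vertices. Put $c_k=w(i,C_k)$ and
\[
s_i=\sum_kc_k\prod_{l<k}\frac1{1+c_l}\le d_i .
\]
In Theorem~\ref{law}, the sum over the unlisted components is $0$-spread. Add the
listed components one at a time, from the last to the first, applying
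Lemma~\ref{spread} at each step. The whole sum is then $s_i$-spread. After
division by $\Sh_i$ it dominates $Y_{s_i/d_i}$.

For convex $\psi$, the function $\theta\mapsto\E\psi(Y_\theta)$ is convex and
nondecreasing. Averaging over $F$ and $i$ therefore yields
\begin{equation}\label{thetaprime}
Y_{\theta'}\preceq R,\qquad\text{where }\theta'=\frac1{2W}\sum_i\E s_i .
\end{equation}

To evaluate $\theta'$, let $a_i$ be the total weight of the edges $ik$ such that
$k$ lies in the tree of $i$ and $i\notin\gamma_k$. By the definitions of $\delta$
and $\rho$,
\[
\sum_i\E a_i=2W(1-\delta-\rho).
\]
Given $F-i$, the forest $F$ joins $i$ to each $C_k$ independently, with
probability $c_k/(1+c_k)$. If it joins $i$ to none of them, then $i$ is a root
and $a_i=0$. Otherwise the root lies in the first $C_k$ joined to $i$, and
$a_i=c_k$. It follows that
\[
\E\bigl[a_i+\mathbf 1_{i\text{ is not a root}}\bigm|F-i\bigr]
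=\sum_k(c_k+1)\frac{c_k}{1+c_k}\prod_{l<k}\frac1{1+c_l}=s_i .
\]
There are $|F|$ non-roots, and $\E|F|=\delta W$. Hence
\[
\theta'=1-\rho-\delta/2 .
\]
By Lemma~\ref{forest}, $\theta'\ge1/2$ and $\theta'\ge1-\sqrt{2\eps}-\eps$. If
$\eps\le1/16$, the second bound is at least $1-2\sqrt\eps$. If $\eps>1/16$, then
$\theta=1/2$. So $\theta'\ge\theta$ in both cases, and \eqref{thetaprime} gives
$Y_\theta\preceq R$. Scaling gives $Y_\theta\preceq R^*$.

\paragraph{Sharpness.} A single edge has $R^*=Y_1$ in law. For the lower
constant, take the complete $b$-ary tree of depth $h$, and give weight $b^{h-l}$
to the edges between levels $l-1$ and $l$. The root and the leaves have total
$\pi$-mass $1/h$. On a tree all edges are split independently, so every other
player has
\[
X_i^*/\Sh_i=U_0+\frac{U_1+\dots+U_b}{b}
\]
with independent $U_k$ uniform on $[0,1]$. Thus $R^*\to Y_{1/2}$ in law as
$b,h\to\infty$. Multiplying the weights by large integers gives the same limit
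for $R$. \qed

\subsection{Proof of Theorem~\ref{universal}}

We show that most pairs of payoffs are nearly independent and uniform. By
\eqref{epsfacts} we may assume $n\ge3$. For $i\ne j$, let $\tau_{ij}$ be the
total variation distance between the law of $(X_i,X_j)$ and the uniform law on
$\{0,\dots,d_i\}\times\{0,\dots,d_j\}$.

Use Lemma~\ref{contract} with $S=\{i,j\}$, and condition on $F_0=F-S$. Choose
components $C$ and $C'$ of $F_0$, possibly equal, that maximize $A=w(i,C)$ and
$B=w(j,C')$. Partition the covers of $G/F_0$ into classes modulo the lattice
generated by $\mathbf e_i-\mathbf e_C$ and $\mathbf e_j-\mathbf e_{C'}$. The map
$x\mapsto(x_i,x_j)$ is injective on each class. Each class has at least
$(A+1)(B+1)$ elements, since we may split the edges $iC$ and $jC'$ afresh.

So no value of $(x_i,x_j)$ has conditional probability above $1/((A+1)(B+1))$.
The conditional distance from the uniform law is therefore at most
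\[
1-\frac{(A+1)(B+1)}{(d_i+1)(d_j+1)}
\le\Bigl(1-\frac A{d_i}\Bigr)+\Bigl(1-\frac B{d_j}\Bigr).
\]
The vertices $k$ in the tree of $i$ for which $\gamma_k$ avoids both $i$ and $j$
lie in a single component of $F_0$. Hence
\[
1-\frac A{d_i}\le\sum_k\frac{w_{ik}}{d_i}
\bigl(\mathbf 1_{i,k\text{ in different trees}}
+\mathbf 1_{i\in\gamma_k}+\mathbf 1_{j\in\gamma_k}\bigr),
\]
and likewise for $B$. Multiply by $\pi_i\pi_j$, sum, and take expectations.
Lemma~\ref{forest} gives
\[
\sum_{i\ne j}\pi_i\pi_j\tau_{ij}
\le2\Bigl(\delta+\rho+\E\sum_k\pi_k\,\pi(\gamma_k)\Bigr)=O(\eps^{1/4}).
\]

We may assume that $\E\psi(Y_1)=0$ and $|\psi|\le1$. Expanding the square,
\begin{align*}
\E\Bigl(\sum_i\pi_i\psi(X_i/\Sh_i)\Bigr)^2
&\le\sum_i\pi_i^2+2\sum_{i\ne j}\pi_i\pi_j\tau_{ij}\\
&\quad+\Bigl(\sum_i\pi_i\bigl|\E\psi(\hat X_i/\Sh_i)\bigr|\Bigr)^2 .
\end{align*}
By \eqref{epsfacts} and \eqref{riemann}, the right-hand side is bounded by a
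quantity that depends only on $\psi$ and $\eps$ and tends to $0$ with $\eps$.
This bound survives scaling, so it holds for $X^*$ too. Taking $\psi=\phi$ gives
the statement about divergences. \qed

\subsection{Proof of Theorem~\ref{cut}}

A multilinear function attains its minimum over a cube at a vertex. Therefore
\begin{equation}\label{quad}
\frac1W\sum_{ij\in E}w_{ij}z_iz_j\ge-2\sigma\qquad
\text{for all }z\in[-1,1]^V,
\end{equation}
with equality at the sign vector of a maximum cut.

\paragraph{A large cut yields an unfair cover.} Let $\xi$ be that sign vector.
Put $\bar\xi=\sum_i\pi_i\xi_i$ and $z_i=\xi_i-\bar\xi\in[-2,2]$. Then
$\sum_i\pi_iz_i=0$, and
\[
\eta:=-\frac1W\sum_{ij\in E}w_{ij}z_iz_j=2\sigma+\bar\xi^{\,2}\ge2\sigma .
\]
Let $g(t)=\frac12\min\{t,1-t\}$. Give the players independent arrival times
$t_i\in[0,1]$ with distribution functions $t+z_ig(t)$. Let $x$ be the cover that
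assigns each edge entirely to its later endpoint. Bounding $\phi(r_i)$ from below
by the tangent at $2t_i$, and using $\pi_ir_i=x_i/W$, we get
\[
\Phi(x)\ge\sum_i\pi_i\bigl[\phi(2t_i)-2t_i\phi'(2t_i)\bigr]
+\frac1W\sum_{ij\in E}w_{ij}\,\phi'\bigl(2\max\{t_i,t_j\}\bigr).
\]
For a player drawn from $\pi$, the arrival time is uniform. For an edge drawn in
proportion to its weight, the later of the two times has distribution function
$t^2-\eta g(t)^2$. Taking expectations and integrating by parts,
\begin{align*}
\E\Phi(x)&\ge\int_0^1\phi(2t)\,dt-\eta\int_0^1\phi'(2t)\,d\bigl(g(t)^2\bigr)\\
&=\E\phi(Y_1)+2\eta\int_0^1g(t)^2\phi''(2t)\,dt .
\end{align*}
All integrals converge, and the boundary terms vanish, because
$\phi''(r)=\lambda r^{\lambda-2}$ with $\lambda>0$. Hence
$\Fair_\lambda\ge\kappa_\lambda(1)+c\sigma$. Both lower bounds on the gap now
follow from Theorem~\ref{bounds}.

\paragraph{Without a large cut, no cover is much worse than $Y_1$.} Let $x$ be
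any cover, let $S\subseteq V$, and put $p=\pi(S)$. Applying \eqref{quad} to
$z=\mathbf 1_S-p$ gives $v(S)/W\ge p^2-2\sigma$. Since $x(S)\ge v(S)$, for
$0\le s\le2$ we have
\[
\sum_i\pi_i(s-r_i)_+=\max_S\Bigl(s\,\pi(S)-\frac{x(S)}W\Bigr)
\le\frac{s^2}4+2\sigma=\E(s-Y_1)_++2\sigma .
\]
The left-hand side is also at most $s$. Now use the representation
\[
\phi(r)=\phi(2)+\phi'(2)(r-2)+\int_0^2(s-r)_+\,\phi''(s)\,ds .
\]
As $\sum_i\pi_ir_i=\E Y_1=1$, it gives
\[
\Phi(x)-\E\phi(Y_1)\le\int_0^2\min\{s,2\sigma\}\,\lambda s^{\lambda-2}\,ds .
\]
This is $O(\sigma^\lambda)$ for $\lambda<1$, $O(\sigma\log(1/\sigma))$ for
$\lambda=1$, and $O(\sigma)$ for $\lambda>1$. In every case
\begin{equation}\label{worstupper}
\Fair_\lambda(\Gamma)\le\kappa_\lambda(1)
+O\bigl(\sigma^{\min\{\lambda,1/4\}}\bigr).
\end{equation}

\paragraph{Without a large cut, $\eps$ is small.} For each $j$ choose a neighbor
$j^*$ that maximizes $w_{jj^*}$. Take independent uniform signs $\zeta_j$, and
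put $z_j=(\zeta_j-\eps\zeta_{j^*})/2\in[-1,1]$. For an edge $ij$,
\[
4\,\E z_iz_j=-\eps\mathbf 1_{j^*=i}-\eps\mathbf 1_{i^*=j}
+\eps^2\mathbf 1_{i^*=j^*}.
\]
The weighted sum of these quantities is at most $-2\eps^2W+\eps^2W$. So
\eqref{quad} gives $\eps^2\le8\sigma$.

The function $\kappa_\lambda$ is Lipschitz on $[1/2,1]$. By
Theorem~\ref{bounds}, both $\Avg_\lambda$ and $\Avg^*_\lambda$ are therefore at
least $\kappa_\lambda(1)-O(\sigma^{1/4})$. Together with \eqref{worstupper} this
proves the upper bounds. \qed

\section*{Conclusions}

In induced subgraph games with small $\eps$, the typical divergence from the
Shapley value is close to a constant that does not depend on the graph. The worst
case exceeds this constant by an amount controlled by the maximum cut. Several
questions remain open:
\begin{itemize}
\item Does Corollary~\ref{lln} hold for integer covers? We proved concentration
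for them only under the stronger hypothesis $\eps\to0$.
\item What is the best exponent in the upper bound of Theorem~\ref{cut}?
\item Theorem~\ref{law} lets one estimate $\Avg^*_\lambda$ by sampling spanning
trees. Can the variances of the payoffs be computed exactly in polynomial time?
\item Which of these results extend to the convex games defined by weighted
hypergraphs?
\end{itemize}

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{spread}}

We may assume that $a\ge1$ and that $A$ is uniform on $[0,\ell]$.

Suppose first that $\ell=0$. Round a uniform point of $[0,a]$ at random to an
adjacent integer, preserving its conditional mean. The resulting law has mass
$1/a$ at each interior integer and $1/(2a)$ at each endpoint. It dominates the
uniform law on $[0,a]$, and so does the uniform law on $\{0,a\}$. Mixing these
two laws with weights $a/(a+1)$ and $1/(a+1)$ gives the law of $U$. Hence $U$ is
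$a$-spread.

If $\ell=1$, then $U+A$ is uniform on $[0,a+1]$, so it is $(a+1)$-spread.

For $0\le\ell\le1$ the quantile function of $U+A$ is
$\lfloor(a+1)u\rfloor+\ell\,\{(a+1)u\}$, where the braces denote the fractional
part. Thus $\Lambda_{U+A}$ is affine in $\ell$. Interpolating between the two
previous cases shows that $U+A$ is $(a+\ell)$-spread, which suffices.

If $1\le\ell\le a+1$, then $A$ is $1$-spread. So $U+A$ is $(a+1)$-spread, which
again suffices.

If $\ell\ge a+1$, then $U+A$ is $\ell$-spread by Jensen's inequality, and
$\ell\ge a+\ell/(a+1)$. \qed

\subsection*{Proof of Corollary~\ref{lln}}

We use the following form of Klartag's theorem \cite{Kla23}. There is an absolute
constant $C_0$ such that every $1$-Lipschitz function of a log-concave random
vector in $\mathbb R^m$ with covariance matrix $\Sigma$ has variance at most
$C_0\log(m+1)\,\|\Sigma\|_{\mathrm{op}}$.

Let $\Sigma$ be the covariance matrix of $P=X^*/W$. Its rows sum to zero, and by
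Theorem~\ref{cov} its off-diagonal entries are nonpositive. Since
$0\le P_i\le2\pi_i$, we also have $\Sigma_{ii}\le\pi_i^2$. Therefore
\[
u^{T}\Sigma u=\sum_{i<j}(-\Sigma_{ij})(u_i-u_j)^2
\le2\sum_i\Sigma_{ii}u_i^2\le2\sum_i\pi_i^2u_i^2 .
\]

For $k\ge0$ let $S_k=\{i:2^{-k-1}<\pi_i\le2^{-k}\}$, so that $|S_k|\le2^{k+1}$.
The vector $(P_i)_{i\in S_k}$ is log-concave, being a linear image of a uniform
point of a convex body. Its covariance matrix has norm at most $2\cdot4^{-k}$.

If $\psi$ is $1$-Lipschitz, then $\sum_{i\in S_k}\pi_i\psi(P_i/\pi_i)$ is a
$\sqrt{|S_k|}$-Lipschitz function of this vector. Its standard deviation is thus
$O\bigl(\sqrt{(k+1)2^{-k}}\bigr)$. These bounds are summable, and the least $k$
with $S_k\ne\emptyset$ tends to infinity. By the triangle inequality, the
standard deviation of $\sum_i\pi_i\psi(X_i^*/\Sh_i)$ tends to zero.

Finally, $\phi$ is a uniform limit of Lipschitz functions on $[0,2]$. Hence
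$\Phi(X^*)-\E\Phi(X^*)\to0$ in probability, and the corollary follows from
Section~\ref{comments}. \qed

\end{document}
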